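# LEARNING WITH ARBITRARY MEASURES: A HÖLDER-STABLE CRAMÉR–WOLD THEOREM WITH 2d + 2 LIPSCHITZ SLICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finitely many linear projections cannot identify a general probability measure in dimension $d\ge2$. For this reason, the Quantile Transformer was proved universal only on elliptical laws. We show that finitely many *nonlinear* projections identify all measures on the cube with Hölder stability. We construct $2d+2$ fixed Lipschitz functions on $[0,1]^d$ whose one-dimensional marginals control the $W_1$ distance with any exponent below $1/(2d)$. With $2n(d+1)$ functions, any exponent below $\frac{n}{n+1}\cdot\frac1d$ is attained, and no finite family of bounded functions exceeds $1/d$. The proof gives a Kolmogorov superposition theorem with Lipschitz inner functions, not of additive form, in which Hölder functions have Hölder outer functions. As applications, we obtain quantile tokens with a stable decoder on the cube, and a transformer that is universal on every compact subset of $\mathcal P_2(\mathbb R^d)$. The results are theoretical, and the constants are large.

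## 1 INTRODUCTION

This paper asks whether a measure on $\mathbb R^d$ can be stably recovered from a fixed finite list of quantile functions. Given functions $\varphi_1,\dots,\varphi_L$, which we call *slices*, put

$$\Delta(\mu,\nu):=\max_{\ell\in[L]}W_1\big(\varphi_{\ell\#}\mu,\ \varphi_{\ell\#}\nu\big).\tag{1}$$

For empirical measures, $\Delta$ is computed by sorting $L$ lists. We seek slices that i) are 1-Lipschitz, so that $\Delta\le W_1$; ii) depend on neither the measures, the sample size, nor the target accuracy; and iii) satisfy $W_1\le C\Delta^\alpha$ for some $\alpha>0$.

The question comes from the Quantile Transformer of Anonymous (2027). That architecture encodes each empirical measure as one token of sorted projections, so attention acts on measures instead of particles. In dimension $d\ge2$, it uses $d(d+1)/2$ linear slices. Its universality theorem assumes ellipticity, its decoder stability is qualitative, and its token length grows with the sample size. Its authors leave broader measure classes and shorter stable tokens as open problems.

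**Related work.** Finitely many linear projections identify special classes, such as elliptical laws (Fraiman et al., 2023) and low-rank measures (Vandermeulen, 2026). For arbitrary $M$-point clouds, their number must grow at least like $d\log M$ (Dym et al., 2025). Stability estimates for general measures therefore use the whole sphere of directions (Bonnotte, 2013; Bobkov & Götze, 2024; Letrouit & Mérigot, 2026). In particular, Carlier et al. (2025) prove $W_1\le C\,\mathrm{SW}_1^{1/d}$ on bounded sets. Nonlinear slicing is studied by Kolouri et al. (2019) and dos Santos et al. (2026).

The qualitative version of our question has a classical answer. Kolmogorov (1957) wrote every continuous function on the cube as $\sum_{\ell=1}^{2d+1}g_\ell\circ\varphi_\ell$ with fixed inner functions $\varphi_\ell$. By duality, these inner functions identify all measures. They can be taken Lipschitz (Fridman, 1967; Kahane, 1975), but no finite family of $C^1$ functions suffices (Vitushkin & Henkin, 1967). For $d\ge2$, representing all continuous functions requires at least $2d+1$ terms (Sternfeld, 1985).

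Kolmogorov's iteration gives no Hölder bound on the outer functions $g_\ell$, and such a bound is what iii) requires. Schmidt-Hieber (2021) obtains Hölder outer functions by using a discontinuous inner function. We are not aware of an earlier finite family of continuous slices satisfying iii) for all measures on a cube of dimension $d\ge2$.

**Contributions.** We arrange the slices in pairs, with the second member a folded copy of the first. Subtracting the two cancels the interference that limits Kolmogorov's iteration. This gives the following results for $d\ge2$.

- **C1.** Theorem 3.1 is a superposition theorem on $[0,1]^d$ with Lipschitz inner functions and Hölder outer functions.
- **C2.** Theorem 3.2 gives $W_1\le C\Delta^\alpha$ on $[0,1]^d$ with $2n(d+1)$ Lipschitz slices, for every $\alpha<\frac n{(n+1)d}$. By Proposition 3.1, the supremum of the exponents attainable with finitely many Lipschitz slices is exactly $1/d$.
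- **C3.** Corollary 3.1 provides a decoder with a Hölder error bound on the cube. Theorem 4.1 proves universality on every compact subset of $\mathcal P_2(\mathbb R^d)$, with $2d+2$ slices and a token length independent of the sample size.

## 2 PRELIMINARIES AND PROBLEM SETTING

**Notation.** We write $[L]=\{1,\dots,L\}$ and $W_p$ for the Wasserstein-$p$ distance. The set $\mathcal E_M(\mathbb R^d)$ consists of the measures with $M$ equally weighted atoms. For $0<s\le1$, we put

$$\|f\|_{s}:=\|f\|_\infty+\sup_{x\ne y}\frac{|f(x)-f(y)|}{\|x-y\|^s}.$$

**Problem setting.** Let $\Phi(\mu)\in L^2(0,1)^L$ list the quantile functions of the measures $\varphi_{\ell\#}\mu$, each divided by $\sqrt L$. Let $\Pi_r$ average each of them over $r$ equal subintervals. The token of $\mu$ is

$$E_r(\mu):=\Pi_r\Phi(\mu)\in\mathbb R^{Lr},$$

written in orthonormal coordinates. For 1-Lipschitz slices, the quantile formula for $W_2$ on the line gives

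$$\|E_r(\mu)-E_r(\nu)\|\le\|\Phi(\mu)-\Phi(\nu)\|\le W_2(\mu,\nu).\tag2$$

We seek a converse to (2).

**Standard transformer architecture.** We use one fact about transformers. If $\mathcal U\subset\mathbb R^N$ is compact, every continuous map $\mathcal U^T\to(\mathbb R^N)^T$ is a uniform limit of position-augmented unmasked softmax transformers. This is Corollary 2.1 of Anonymous (2027), derived from Alberti et al. (2023).

## 3 THE CASE OF MEASURES OVER $[0,1]^d$

We first state the dual form of the main result. Its proof is in Appendix A.

**Theorem 3.1 (Superposition with Hölder outer functions).** *Let $d\ge2$, $n\ge1$ and $L=2n(d+1)$. There are 1-Lipschitz functions $\varphi_1,\dots,\varphi_L:[0,1]^d\to\mathbb R$ with the following property. Suppose*

$$0<s\le1,\qquad 0<\alpha<\frac1d\min\Big\{s,\frac n{n+1}\Big\}.$$

*Then every $f$ with $\|f\|_s<\infty$ can be written as*

$$f=\sum_{\ell=1}^Lg_\ell\circ\varphi_\ell,\qquad g_\ell:\mathbb R\to\mathbb R,\qquad\|g_\ell\|_\alpha\le C\|f\|_s,\tag3$$

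*where $C=C(d,n,s,\alpha)$. Every continuous $f$ has a representation of the same form with continuous $g_\ell$.*

For $n=1$, the number of terms exceeds Sternfeld's minimum by one.

**Theorem 3.2 (Stable finite Cramér–Wold theorem).** *For the slices of Theorem 3.1 and every $0<\alpha<\frac n{(n+1)d}$, there is $C=C(d,n,\alpha)$ such that all probability measures $\mu,\nu$ on $[0,1]^d$ satisfy*

$$\Delta(\mu,\nu)\le W_1(\mu,\nu)\le C\Delta(\mu,\nu)^\alpha,\qquad W_2(\mu,\nu)\le C\Delta(\mu,\nu)^{\alpha/2}.$$

*Proof.* The first inequality holds because the slices are 1-Lipschitz. Let $f$ be 1-Lipschitz with $f(0)=0$. Apply (3), couple each pair of marginals optimally, and use Jensen's inequality:

$$\int f\,d(\mu-\nu)=\sum_\ell\int g_\ell\,d(\varphi_{\ell\#}\mu-\varphi_{\ell\#}\nu)\le\sum_\ell\|g_\ell\|_\alpha\,\Delta(\mu,\nu)^\alpha .$$

Kantorovich–Rubinstein duality gives the second inequality. The third follows from $W_2^2\le\sqrt d\,W_1$. □

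As $n$ grows, the exponent approaches the value $1/d$ that Carlier et al. (2025) obtain by averaging over all linear directions. A standard Borsuk–Ulam argument shows that finitely many slices cannot do better (Appendix B.1).

**Proposition 3.1 (Limits).** *Let $\varphi_1,\dots,\varphi_L$ be any bounded Borel functions on $[0,1]^d$.*

*(a) If $W_1\le C\Delta^\alpha$ for all probability measures on the cube, then $\alpha\le1/d$. If (3) holds for all $f$ with $\|f\|_s<\infty$, then $\alpha\le s/d$.*

*(b) Any $W_1$-continuous encoder of these measures into $\mathbb R^N$, followed by any decoder, has worst-case $W_1$ error at least $c_dN^{-1/d}$.*

In particular, for $s\le1/2$, the threshold $s/d$ in Theorem 3.1 is optimal already with $2d+2$ terms.

**Idea of the construction.** In Kolmogorov's proof, a slice $A$ maps many separated cubes of side $\delta$ into disjoint intervals of length at most about $\delta^d$. An outer function $g$ can then prescribe the value of $g(A)$ on each cube. Between the cubes, however, $A$ crosses intervals assigned to other cubes. The resulting error has amplitude comparable to the target and oscillates on a much finer scale. Each refinement reduces it only by a constant factor.

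We pair $A$ with a slice $B$, obtained by reflecting $A$ about a threshold inside each cube. We choose $g$ invariant under the reflections made at all coarser scales. Then $g(A)-g(B)$ vanishes between the cubes, apart from small contributions from finer scales. Interleaving $n$ groups of pairs supplies intermediate scales and improves the exponent.

**Token encoding and decoding.** Theorem 3.2 yields a decoder on the whole token space (Appendix B.2).

**Corollary 3.1 (Stable decoder).** *In the setting of Theorem 3.2, for every $r\ge1$ there is a map $D_r:\mathbb R^{Lr}\to\mathcal P([0,1]^d)$ such that*

$$W_1\big(D_r(z),\mu\big)\le C\big(\|z-E_r(\mu)\|+r^{-1}\big)^\alpha$$

*for all $z\in\mathbb R^{Lr}$ and all $\mu\in\mathcal P([0,1]^d)$. The constant does not depend on $r$.*

Tokens of length $O(\varepsilon^{-1/\alpha})$ therefore give accuracy $\varepsilon$, whatever the sample size. For large $n$, the exponent $1/\alpha$ can be taken arbitrarily close to the lower bound $d$ from Proposition 3.1(b).

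**Computational complexity.** Encoding $M$ particles takes $LM$ slice evaluations and $O(LM\log M+Lr)$ further operations. Attention at the token width costs $O(T^2Lr)$ for $T$ measures. For fixed $d$ and $n$, the decoder is a linear program of size polynomial in $r$.

## 4 THE CASE OF MEASURES OVER $\mathbb R^d$

Let $\varsigma:\mathbb R^d\to(0,1)^d$ apply $t\mapsto\frac12+\frac1\pi\arctan t$ to each coordinate. Take $n=1$ in Theorem 3.1 and use the $2d+2$ slices $\varphi_\ell\circ\varsigma$. They are 1-Lipschitz. Since $\varsigma$ is a homeomorphism, Theorem 3.2 shows that their marginals identify every Borel probability measure on $\mathbb R^d$.

This removes the ellipticity assumption from the universality theorem of Anonymous (2027). The proof in Appendix C follows their encoder–decoder argument. It needs only identification, and not the rate in Theorem 3.2.

**Theorem 4.1 (High-probability universality).** *Let $d\ge2$, let $\mathcal K\subset\mathcal P_2(\mathbb R^d)$ be nonempty and $W_2$-compact, and let $\Psi:\mathcal K^T\to\mathcal K^T$ be continuous. For all $\varepsilon,\delta>0$, there are $r$, $M_0$ and a transformer $\mathcal T_\theta$ such that, for every $M\ge M_0$, some decoder $D:\mathbb R^{(2d+2)r}\to\mathcal E_M(\mathbb R^d)$ satisfies*

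$$\sup_{\boldsymbol\mu\in\mathcal K^T}\mathbb P_{\boldsymbol\mu}\Big(\max_{t\in[T]}W_2\big(D(\mathcal T_\theta(E_r\widehat{\boldsymbol\mu}_M)_t),\Psi(\boldsymbol\mu)_t\big)>\varepsilon\Big)<\delta .$$

*Here $\widehat{\boldsymbol\mu}_M$ lists the empirical measures of $M$ i.i.d. samples from each $\mu_t$, and $E_r$ acts on each of them.*

## 5 CONCLUSION, LIMITATIONS AND FUTURE WORK

Finitely many Lipschitz slices determine every measure on the cube with Hölder stability, and the supremum of the attainable $W_1$ exponents is $1/d$.

The slices are defined by an infinite recursion with very large constants. We do not propose them for implementation, and we report no experiments. We have not determined the best exponent for a fixed number of slices, whether the endpoint $1/d$ is attained, or the optimal exponent for $W_2$. It is also open whether the inner functions can have Kolmogorov's additive form.

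## A PROOF OF THEOREM 3.1

Shifted systems of cubes go back to Kolmogorov (1957). The change of variables in Section A.4 adapts the arclength argument of Kahane (1975).

We work with $\mathbb Z^d$-periodic functions. Points are counted, and volumes measured, over one period. Distances and Lipschitz constants refer to the maximum norm. The letter $C$ denotes constants depending only on $d$, unless we say otherwise.

We will fix large integers $\Lambda$ and then $k_0\ge\Lambda$, both depending only on $d$. The constants $C$ do not depend on these choices. Put

$$\delta_k=2^{-k^3},\qquad\Theta_k=2^{\Lambda k^2},\qquad\lambda_k=\delta_k^d/\Theta_k,$$

$$\mathcal B_k=\{f:\ \|f\|_\infty\le\delta_k,\ \operatorname{Lip}f\le1\}.$$

### A.1 Reflections and a partition of unity

A *$k$-block* is a component of $\mathbb R\setminus\lambda_k\mathbb Z$. Let $R_k$ reflect every $k$-block about its midpoint and fix the points of $\lambda_k\mathbb Z$.

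On $\mathbb R\setminus\lambda_k\mathbb Z$, the maps $R_j$ with $k_0\le j<k$ are commuting involutions. Each maps $k$-blocks isometrically onto $k$-blocks. They generate a group $\Gamma_k$ of order at most $2^k$, with two properties.

**(R1)** *$\Gamma_k$ acts freely on the set of $k$-blocks.* In a nonempty product of distinct reflections, let $j$ be the least index. Since $\lambda_j/\lambda_{j+1}$ is even, $R_j$ moves every $(j+1)$-block. The other factors preserve every $(j+1)$-block.

**(R2)** *An element of $\Gamma_k$ maps an interval of length at most $s$ into two intervals of length $3s$.* The product of the factors with $\lambda_j>s$ is an isometry on each of at most two pieces of the interval. The other factors all preserve the blocks of their coarsest level, so their product moves points by at most $s$.

Let $w=\frac1{8(d+1)}$. For a shift $q\in\{0,\dots,d\}$, put

$$\rho_q(x)=\min_{p\in[d]}\operatorname{dist}\Big(x_p,\ \mathbb Z+\frac q{d+1}\Big).$$

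The components of $\{\rho_q>0\}$, $\{\rho_q\ge w\}$ and $\{\rho_q\ge2w\}$ are concentric cubes. We call them *cells*, *inner cubes* and *cores*. Let $P(t)=\min\{\max\{t,0\},1\}$.

**Lemma A.1.** *There are continuous periodic functions $u_0,\dots,u_d$ with values in $[-1,2]$, affine on each simplex of a periodic triangulation, such that:*

*(a) $u_q=-1$ on $\{\rho_q\le w\}$, and $u_q\le-\frac12$ on $\{\rho_q\le2w\}$;*

*(b) each inner cube of shift $q$ is a union of $d$-simplices on each of which $u_q$ is nonconstant;*

*(c) $\sum_qP(u_q)=1$.*

*Proof.* Start from the Kuhn triangulation of the grid $w\mathbb Z^d$. Each coordinate of a vertex $v$ is at distance less than $4w$ from $\mathbb Z+\frac q{d+1}$ for at most one $q$. We can therefore choose $q(v)$, periodically in $v$, with $\rho_{q(v)}(v)\ge4w$. Set $u_q(v)=1$ if $q=q(v)$, set $u_q(v)=-1$ if $\rho_q(v)\le2w$, and set $u_q(v)=0$ otherwise.

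Subdivide each $d$-simplex $\sigma$ at its barycenter $b$, and let $J=\{q(v):v\text{ a vertex of }\sigma\}$.

- For $q\in J$, set $u_q(b)=1/|J|$ if $|J|\ge2$, and $u_q(b)=2$ if $|J|=1$.
- For $q\notin J$, set $u_q(b)=-\frac12$ if $\sigma\subset\{\rho_q\ge w\}$, and $u_q(b)=-1$ otherwise.

Interpolate affinely. Both sets in (a) are unions of grid cubes, so (a) holds. In an inner cube, $u_q(b)\notin\{-1,0,1\}$, which gives (b).

On $\sigma$, we have $u_q\le0$ for $q\notin J$. For $q\in J$, all vertices of $\sigma$ satisfy $\rho_q\ge3w$, so their values lie in $\{0,1\}$. If $|J|\ge2$, the functions $u_q$ with $q\in J$ are nonnegative and sum to one on $\sigma$. If $J=\{q\}$, then $u_q\ge1$ on $\sigma$. This proves (c). □

### A.2 The first function of a pair

We build one pair for each shift $q$ and each residue class modulo $n$. Fix both. The *levels* of the pair are the integers $k\ge k_0$ in this class. Cells, inner cubes and cores of level $k$ are those of shift $q$, scaled by $\delta_k$. We index them by their centers $c$ and write $Q_c$ for the core. Two distinct centers are *neighbors* if their distance is $\delta_k$.

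Let $\tau_k:\mathbb R\to\mathbb R$ collapse each coordinate interval of an inner cube to its midpoint, and be continuous and affine between these intervals. Its slope is at most $1/(2w)$, and $|\tau_k(t)-t|\le\delta_k/2$. We apply it coordinatewise on $\mathbb R^d$.

For $k<k_0$, put $A_k(x)=\operatorname{dist}(x_1,\mathbb Z)$. Suppose $k$ is a level and $A_{k-n}$ is defined. Write

$$y_c=A_{k-n}(c),\qquad o_c=\text{the oscillation of }A_{k-n}\text{ on }c+[-\delta_k,\delta_k]^d.$$

Order the centers by nondecreasing $o_c$. Given $\kappa_k\in(0,\frac12]$, we choose in this order a $k$-block $I_c$ with midpoint $t_c$, subject to three rules.

1. $I_c\subset[y_c-\kappa_ko_c,\ y_c+\kappa_ko_c]$.
2. $I_c$ is not in the $\Gamma_k$-orbit of a block chosen earlier at this level.
3. $|t_c-t_{c'}|\ge3^{-d-1}\kappa_ko_c$ for each earlier neighbor $c'$.

Let $\widetilde t$ interpolate the values $t_c$ affinely on the Kuhn triangulation of the grid of centers. Define

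$$A_k(x)=\widetilde t(\tau_kx)+\frac{\lambda_k}8\,u_q(x/\delta_k).\tag4$$

On the inner cube with center $c$, the first term equals $t_c$.

**Lemma A.2 (Local estimate).** *There is $C_0=C_0(d)\ge1$ with the following property. Suppose rule 1 holds and $A_{k-n}$ is $H$-Lipschitz on the $3\delta_k$-neighborhood of a cube $U$. Then, on $U$,*

$$|A_k-A_{k-n}|\le C_0H\delta_k,\qquad\operatorname{Lip}A_k\le C_0H.$$

*Proof.* Every center used in (4) on $U$ lies within $3\delta_k/2$ of $U$, so $o_c\le2H\delta_k$. Rule 1 gives $|t_c-y_c|\le H\delta_k$ and $\lambda_k\le2H\delta_k$. Thus $\widetilde t$ and the second term of (4) are $CH$-Lipschitz where they are used. The bounds on $\tau_k$ give both claims. □

Fix $\kappa_k=(2C_0)^{-k}$. As long as the construction continues, $\operatorname{Lip}A_k\le C_0^k$ at every level. In particular, $o_c\le1$ when $k_0$ is large.

Say that a function $A$ has *density at most $\Theta$* if $\operatorname{vol}\{A\in J\}\le\Theta|J|$ for every interval $J$.

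**Lemma A.3 (The blocks can be chosen).** *There is $C_1=C_1(d)\ge2$ such that, for large $\Lambda$, rules 1–3 can be met at every level, and $A_k$ has density at most $C_1\Theta_k$.*

*Proof.* On the inner cube with center $c$, the function (4) takes values in $I_c$. By Lemma A.1(b) and scaling, its restriction to that cube has density at most $C\delta_k^d/\lambda_k=C\Theta_k$. Choose $C_1\ge2$ so that this bound is at most $(C_1-1)\Theta_k$.

The initial function has density 2. By induction, $A_{k-n}$ has density at most $\Theta:=C_1\Theta_{k-1}$. The cells are disjoint and have volume $\delta_k^d$. Hence, for every interval $J$ and every $s>0$,

$$o_c\ge\frac{\delta_k^d}\Theta,\qquad\#\{c:\ o_c\le s,\ y_c\in J\}\le\frac{\Theta(|J|+2s)}{\delta_k^d}.\tag5$$

Since $\Theta_k/\Theta_{k-1}\ge2^{\Lambda k}$, for any prescribed $C_2=C_2(d)$ we can choose $\Lambda$ so that

$$C_2\,2^kk^3\,\Theta\le\kappa_k\Theta_k\qquad\text{for all }k\ge1.\tag6$$

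*Choosing a block.* Put $s=o_c$ and $N=\kappa_ks/\lambda_k$. By (6) and (5),

$$N\ge C_22^k\Theta s/\delta_k^d\ge C_2.$$

The window $W$ in rule 1 has length at most $s$ and contains at least $2N-2$ blocks. Rule 3 excludes at most $\frac23N+3^d$ of them.

Suppose rule 2 excludes $\gamma(I_{c'})\subset W$, where $\gamma\in\Gamma_k$ and $c'$ is earlier than $c$. Then $o_{c'}\le s$ and $I_{c'}\subset\gamma(W)$. By (R2) and rule 1, $y_{c'}$ lies in one of two intervals of length $5s$ determined by $\gamma$ and $W$. By (5), rule 2 excludes at most

$$2^k\cdot14\,\Theta s/\delta_k^d\le14N/C_2$$

blocks. For large $C_2$, an admissible block remains.

*The new density.* The blocks $I_c$ are distinct, so all inner cubes together contribute at most $(C_1-1)\Theta_k$.

The remaining region is a union of boxes. The map $\tau_k$ sends each box affinely onto a face of the grid of centers, of dimension at least one. Divide the box into the preimages of the Kuhn simplices of that face. Each piece is a convex polytope of volume at most $\delta_k^d$, and $A_k$ is affine on it.

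Assign each piece to the last vertex $c$ of its simplex in our order. A center receives at most $C$ pieces. By rule 3, the range of $A_k$ on the piece has length at least $3^{-d-1}\kappa_ko_c$. By rule 1, this range lies within $3o_c$ of $y_c$.

An affine function on a convex body of volume $V$, with range of length $R$, has density at most $dV/R$. Indeed, the body contains the cones joining any level section to a maximum point and to a minimum point. Each piece therefore contributes density at most $C\delta_k^d/(\kappa_ko_c)$.

Fix a value $y$ and a dyadic number $s$. By (5), at most $C\Theta s/\delta_k^d$ pieces with $o_c\in(s/2,s]$ take the value $y$. Together they contribute at most $C\Theta/\kappa_k$. Since $\delta_k^d/\Theta\le o_c\le1$ and $k\ge\Lambda$, at most $Ck^3$ values of $s$ occur. By (6), the total contribution of the pieces is at most $\Theta_k$. □

By Lemma A.2, the functions $A_k$ converge uniformly to a function $A$.

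**Lemma A.4 (Behavior on a core).** *Let $k_0$ be large and let $Q_c$ be a core of level $k$. On $Q_c$,*

$$\operatorname{Lip}A_{k+in}\le C^{i+1}\frac{\lambda_k}{\delta_k}\quad(i\ge0),\qquad|A_{k+in}-A_{k+(i-1)n}|\le C^{i+1}\frac{\lambda_k}{\delta_k}\delta_{k+in}\quad(i\ge1).\tag7$$

*Each $A_{k+in}$, and also $A$, maps $Q_c$ into $I_c$ and is less than $t_c$ on $\partial Q_c$.*

*Proof.* The function $A_k$ is $C\lambda_k/\delta_k$-Lipschitz on the inner cube. For large $k_0$, we have $3\sum_{j>k}\delta_j\le w\delta_k$. Applying Lemma A.2 on successively smaller cubes containing $Q_c$ gives (7).

The differences in (7) sum to at most $\lambda_k/32$ when $k_0$ is large. By Lemma A.1, $A_k-t_c$ lies in $[-\lambda_k/8,\lambda_k/4]$ on $Q_c$ and is at most $-\lambda_k/16$ on its boundary. This proves the last statement. □

### A.3 The folded function

For each level $k$, let

$$Z_k=\bigcup_c\{x\in Q_c:\ A(x)>t_c\}.$$

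By Lemma A.4, $Z_k$ is open. On its boundary, $A$ takes values that are midpoints of $k$-blocks.

Let $j_1<\dots<j_m$ be the levels $j\le k$ for which $x\in Z_j$. Define

$$B_k(x)=R_{j_1}\circ\dots\circ R_{j_m}(A(x)).$$

In particular, $B_k=A$ for $k<k_0$.

Consider a core $Q_c$ of level $k$. The midpoints of all coarser blocks lie in $\lambda_k\mathbb Z$, whereas $A(Q_c)\subset I_c$. Thus the connected set $Q_c$ misses $\partial Z_j$ for each level $j<k$. It is therefore contained in $Z_j$ or disjoint from it. Consequently, there is a single $\gamma_c\in\Gamma_k$ such that

$$B_{k-n}=\gamma_c(A),\qquad B_k=\gamma_c\big(t_c-|A-t_c|\big)\qquad\text{on }Q_c.\tag8$$

The functions $B_k$ and $B_{k-n}$ agree outside the level-$k$ cores and on their boundaries. By induction, $B_k$ is continuous. Since $\|B_k-B_{k-n}\|_\infty\le\lambda_k$, these functions converge uniformly to a function $B$. This completes the pair $(A,B)$.

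### A.4 A change of variables

**Lemma A.5.** *There is an increasing homeomorphism $S:\mathbb R\to\mathbb R$, with $S(t+1)=S(t)+1$, that is locally Hölder of every order below one. For each of the $n(d+1)$ pairs, $A\circ S^{-1}$ and $B\circ S^{-1}$ are Lipschitz, where $S^{-1}$ acts coordinatewise.*

*Proof.* Fix a pair. We first construct nondecreasing functions $S_k$ such that

$$|A_k(x)-A_k(x')|\le\sum_p|S_k(x_p)-S_k(x'_p)|.\tag9$$

For $k<k_0$, take $S_k(t)=t$. At level $k$, let $\mathcal I_k$ denote linear interpolation at the coordinates of the centers. Define

$$S_k=(\mathcal I_kS_{k-n})\circ\tau_k+\epsilon_k(\tau_k+\mathrm{id}),\qquad\epsilon_k=C2^{-k}.$$

We have $\kappa_ko_c\le2^{1-k}\delta_k$. Rule 1 and the induction hypothesis give

$$|t_{c+\delta_ke_p}-t_c|\le S_{k-n}(c_p+\delta_k)-S_{k-n}(c_p)+\epsilon_k\delta_k.$$

On a Kuhn simplex, $\partial_p\widetilde t$ is a difference quotient along an edge in direction $e_p$. The partial derivatives of the second term of (4) are at most $C\lambda_k/\delta_k\le\epsilon_k$ in absolute value. Thus $|\partial_pA_k(x)|\le S_k'(x_p)$ almost everywhere, which proves (9).

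Write $S_k(t)=a_kt+h_k(t)$ with $h_k$ periodic. Then $a_k=a_{k-n}+2\epsilon_k$ converges, and

$$h_k=(\mathcal I_kh_{k-n})\circ\tau_k+(a_{k-n}+\epsilon_k)(\tau_k-\mathrm{id}).$$

It follows that $\operatorname{Lip}h_k\le C^k$ and $\|h_k-h_{k-n}\|_\infty\le C^k\delta_k$. Hence $\|h_k-h_{k-n}\|_\beta\le C^k\delta_k^{1-\beta}$, which is summable for every $\beta<1$. The limit of $S_k$ is therefore locally Hölder of every order below one, and it satisfies (9) for $A$.

Add the limits for all pairs to the identity, and normalize the sum to increase by one over each period. Call the result $S$. Then every $A\circ S^{-1}$ is Lipschitz.

The coordinatewise map $S$ sends cores to boxes. By (8) and induction along line segments, $B_k\circ S^{-1}$ has Lipschitz constant at most that of $A\circ S^{-1}$. The same bound holds for $B\circ S^{-1}$. □

### A.5 One step of the representation

For $k\ge k_0$, a shift $q$, and a level-$k$ core $Q_c$ of that shift, put

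$$\omega_{q,c}(x)=P(u_q(x/\delta_k))\,1_{Q_c}(x),\qquad V_kF=\sum_{q,c}F(c)\,\omega_{q,c}.$$

By Lemma A.1, the functions $\omega_{q,c}$ form a partition of unity and are $C/\delta_k$-Lipschitz. For fixed $q$, their supports are disjoint. Writing $F-V_kF=\sum_{q,c}(F-F(c))\omega_{q,c}$ gives

$$\operatorname{Lip}F\le1\quad\Longrightarrow\quad F-V_kF\in C\mathcal B_k.\tag{10}$$

**Lemma A.6 (Cancellation).** *Let $k\ge k_0$, and let $(A^q,B^q)$, $q=0,\dots,d$, be the pairs having $k$ as a level. For every bounded periodic $F$, there are $g_q:\mathbb R\to\mathbb R$ with $\|g_q\|_\infty\le\|F\|_\infty$ and $\operatorname{Lip}g_q\le8\|F\|_\infty/\lambda_k$ such that*

$$\sum_q\big[g_q(A^q)-g_q(B^q)\big]=V_kF+\sum_{i\ge1}e_i,\qquad e_i\in C^i\,\frac{\|F\|_\infty}{\delta_k}\,\mathcal B_{k+in}.$$

*Proof.* Fix $q$ and drop it from $A^q$, $B^q$ and $g_q$. For each level-$k$ center $c$, set

$$g(t_c+s)=F(c)P(8s/\lambda_k)\qquad\text{for }-\lambda_k/2\le s\le3\lambda_k/8,$$

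and let $g$ return affinely to zero at $s=\lambda_k/2$. Extend $g$ to the orbit of $I_c$ by $\Gamma_k$-invariance, and set $g=0$ elsewhere. This is well defined by rule 2 and (R1). The function $g$ vanishes on $\lambda_k\mathbb Z$, satisfies the stated bounds, and obeys $g\circ R_j=g$ for $k_0\le j<k$.

The invariance gives $g(A)=g(B_{k-n})$ *everywhere*. Telescoping and using (8), we obtain

$$g(A)-g(B)=\sum_{j=k,k+n,\dots}\ \sum_{c\text{ of level }j}G_c(A)\,1_{Q_c},$$

where, for $t\in I_c$,

$$G_c(t)=g(\gamma_ct)-g\big(\gamma_c(t_c-|t-t_c|)\big).$$

Each $G_c$ vanishes for $t\le t_c$ and has Lipschitz constant at most $2\operatorname{Lip}g$.

For each $j$, expand the inner sum as $\sum_{m\ge0}f_{j,m}$, with

$$f_{j,0}=\sum_cG_c(A_j)1_{Q_c},\qquad f_{j,m}=\sum_c\big[G_c(A_{j+mn})-G_c(A_{j+(m-1)n})\big]1_{Q_c}\quad(m\ge1).$$

By Lemma A.4, every summand vanishes on the boundary of its core. Since the cores are disjoint, (7) gives

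$$f_{j,m}\in C^{m+1}\operatorname{Lip}(g)\,\frac{\lambda_j}{\delta_j}\,\mathcal B_{j+mn}\subset C^{m+1}\,\frac{8\|F\|_\infty}{\delta_k}\,\mathcal B_{j+mn}.$$

The inclusion uses $\lambda_j/\delta_j\le\lambda_k/\delta_k$. The double series converges absolutely in the supremum norm.

At level $k$, we have $G_c=g$ on $I_c$. Hence (4) gives $f_{k,0}=\sum_cF(c)\omega_{q,c}$. For $i\ge1$, collect the $i+1$ terms with $j+mn=k+in$. Summing over $q$ and enlarging $C$ proves the lemma. □

### A.6 Iteration

We call a sum of outer functions composed with the $L$ functions $A,B$ a *superposition*. Constants in norm bounds for $F$ and for the outer functions may now depend on $n$ and the exponents.

Choose $\beta,\beta'$ with

$$d\alpha<\beta<\beta'<s,\qquad\beta<\frac n{n+1}.$$

Let $k_1\ge k_0$ be large. An *expansion* of a periodic function $F$ is a series $F=\sum_{k\ge k_1}f_k$ with $f_k\in M_k\mathcal B_k$. Its *weight* is $\sum_kM_k\delta_k^{1-\beta}$. The weight bounds $\|F\|_\infty$.

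**Step 1: an initial expansion.** Suppose $\|F\|_{\beta'}\le1$, and let $F_k$ be a mollification of $F$ at scale $\delta_k$. Then

$$F_{k+1}-F_k\in C\delta_{k+1}^{\beta'-1}\mathcal B_k.$$

Since $\log\delta_{k+1}/\log\delta_k\to1$ and $\beta'>\beta$, these differences and $F_{k_1}$ give an expansion whose weight is bounded independently of $F$.

**Step 2: halving the weight.** Let $f\in\mathcal B_k$ and put $N=\delta_k/\delta_{k+1}$. Apply Lemma A.6 at level $k+1$. Since $\log\lambda_{k+1}/\log\delta_k\to d$ and $d\alpha<\beta$, the outer functions satisfy

$$\|g_q\|_\alpha\le9\,\delta_k\lambda_{k+1}^{-\alpha}\le C\delta_k^{1-\beta}.$$

By (10), subtracting their superposition from $f$ leaves one term in $C\mathcal B_{k+1}$ and, for each $i\ge1$, one term in $C^iN\mathcal B_{k+1+in}$. Convexity of $k^3$ gives $\delta_{k+1+in}\le\delta_kN^{-(in+1)}$. The weight of the remainder is therefore at most

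$$\delta_k^{1-\beta}\Big(CN^{-(1-\beta)}+\sum_{i\ge1}C^iN^{1-(1-\beta)(in+1)}\Big).$$

We have $(1-\beta)(n+1)>1$, and $N\to\infty$ as $k\to\infty$. Choose $k_1$ so that the bracket is at most $\frac12$ for all $k\ge k_1$.

Apply this to every term of an expansion of weight $W$. The result is a superposition with $\|g_\ell\|_\alpha\le CW$, together with a remainder having an expansion of weight at most $W/2$. Iterating and summing represents $F$ exactly, with $\|g_\ell\|_\alpha\le C\|F\|_{\beta'}$.

**Step 3: continuous functions.** If $F$ is continuous and periodic, then $V_kF\to F$ uniformly. The errors in Lemma A.6 have total supremum norm at most $\|F\|_\infty\sum_iC^i\delta_{k+in}/\delta_k$, which tends to zero as $k\to\infty$. Thus some superposition, with continuous outer functions bounded by $\|F\|_\infty$, approximates $F$ within $\|F\|_\infty/2$. Iteration gives an exact representation with continuous outer functions.

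**Step 4: return to the cube.** Define the slices on $[0,1]^d$ by

$$x\mapsto A(S^{-1}(x/2)),\qquad x\mapsto B(S^{-1}(x/2)),$$

over all pairs. By Lemma A.5, a common rescaling makes them 1-Lipschitz for the Euclidean norm. They depend only on $d$ and $n$.

Given $f$ on the cube, put $\pi(t)=\operatorname{dist}(2S(t),2\mathbb Z)$ and

$$F(t_1,\dots,t_d)=f(\pi(t_1),\dots,\pi(t_d)).$$

Then $F$ is periodic and $F(S^{-1}(x/2))=f(x)$ on the cube. Since $S$ is Hölder of order $\beta'/s<1$, we have $\|F\|_{\beta'}\le C\|f\|_s$. If $f$ is only continuous, so is $F$. Steps 1–3 complete the proof of Theorem 3.1. □

## B OMITTED RESULTS IN SECTION 3

If a monotone function on $(0,1)$ has oscillation at most $R$, averaging it over $r$ equal intervals changes it by at most $R/r$ in $L^1$. We use this in both proofs.

### B.1 Limits (Proposition 3.1)

Let $m^d\ge N+2$. Consider the signed measures $\sigma$ on the grid $\{1/m,\dots,1\}^d$ whose positive and negative parts $\sigma^\pm$ both have mass one. They form a sphere of dimension $m^d-2$, with antipodal map $\sigma\mapsto-\sigma$.

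Let $E$ be an encoder into $\mathbb R^N$ that is continuous in the grid weights. The Borsuk–Ulam theorem gives $\sigma$ with $E(\sigma^+)=E(\sigma^-)$. The two supports are disjoint, so $W_1(\sigma^+,\sigma^-)\ge1/m$. Any decoder makes an error of at least $1/(2m)$ on one of them. This proves (b).

For (a), take $E=E_r$ with $r=\lfloor(m^d-2)/L\rfloor$. Equality of the tokens gives $\Delta(\sigma^+,\sigma^-)\le C/r\le Cm^{-d}$, where $C$ depends on the slices. Letting $m\to\infty$ forces $\alpha\le1/d$.

If (3) holds, apply it to $f=\operatorname{dist}(\cdot,\operatorname{supp}\sigma^-)^s$. As in the proof of Theorem 3.2,

$$m^{-s}\le\int f\,d\sigma\le Cm^{-d\alpha}.$$

Hence $\alpha\le s/d$. □

### B.2 Stable decoder (Corollary 3.1)

For $z\in\mathbb R^{Lr}$, let $\zeta_\ell$ be the empirical measure of the $r$ numbers $\sqrt{Lr}\,z_{\ell,i}$. Let $D_r(z)$ be a minimizer of

$$\sum_\ell W_1(\varphi_{\ell\#}\nu,\zeta_\ell)$$

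over probability measures $\nu$ on the grid $\{0,1/r,\dots,1\}^d$. The formula for $W_1$ in terms of distribution functions makes this a linear program in the weights of $\nu$.

Put $\eta=\|z-E_r(\mu)\|+1/r$. Each slice has oscillation at most $\sqrt d$, so $W_1(\varphi_{\ell\#}\mu,\zeta_\ell)\le C\eta$. Rounding $\mu$ to the grid gives a competitor with objective at most $C\eta$. By minimality and the triangle inequality, $\Delta(D_r(z),\mu)\le C\eta$. Theorem 3.2 finishes the proof. □

## C OMITTED RESULTS IN SECTION 4

*Proof of Theorem 4.1.* We measure distances between sequences by the maximum over their entries. The map $\Phi$ is continuous and injective on the compact set $\mathcal K$, so its inverse is uniformly continuous. Choose $\eta>0$ and then $a>0$ such that, on $\mathcal K$ and $\mathcal K^T$ respectively,

$$\|\Phi\mu-\Phi\nu\|\le7\eta\ \Longrightarrow\ W_2(\mu,\nu)\le\varepsilon/2,$$

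$$\|\Phi\boldsymbol\mu-\Phi\boldsymbol\nu\|\le6a\ \Longrightarrow\ \|\Phi\Psi(\boldsymbol\mu)-\Phi\Psi(\boldsymbol\nu)\|\le\eta.$$

The contractions $\Pi_r$ converge to the identity uniformly on compact sets. Fix $r$ with $\sup_{\mu\in\mathcal K}\|\Pi_r\Phi\mu-\Phi\mu\|\le\min\{a,\eta\}$.

Let $\mathcal U$ be the closed $a$-neighborhood of $E_r(\mathcal K)$ in token space. Choose finitely many $\boldsymbol\mu^i\in\mathcal K^T$ whose tokens form an $a$-net of $E_r(\mathcal K)^T$. On $\mathcal U^T$, let $G(\boldsymbol z)$ be the average of the tokens $E_r\Psi(\boldsymbol\mu^i)$ with weights proportional to

$$\big(3a-\|\boldsymbol z-E_r\boldsymbol\mu^i\|\big)_+.$$

These weights have positive sum, so $G$ is continuous.

Suppose $\|\boldsymbol z-E_r\boldsymbol\mu\|\le a$. Every index with positive weight satisfies $\|\Phi\boldsymbol\mu-\Phi\boldsymbol\mu^i\|\le6a$. Hence $G(\boldsymbol z)$ is within $\eta$ of $E_r\Psi(\boldsymbol\mu)$. Choose a transformer within $\eta$ of $G$ on $\mathcal U^T$.

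Next, choose finitely many $\nu^j\in\mathcal K$ whose tokens form an $\eta$-net of $E_r(\mathcal K)$. The decoder selects the nearest of these tokens and returns a fixed $M$-atom measure within $\varepsilon/2$ of the corresponding $\nu^j$. Such measures exist for all large $M$.

Suppose $\max_tW_2(\widehat\mu_{t,M},\mu_t)\le a$. By (2), each transformer output is within $2\eta$ of its target token. The selected token is then within $5\eta$ of the target, so the corresponding values of $\Phi$ differ by at most $7\eta$. Every decoded output thus has $W_2$ error at most $\varepsilon$.

On a $W_2$-compact class, empirical measures converge in $W_2$ in probability, uniformly over the class (Hallin et al., 2021, Corollary 1). A union bound over $t$ shows that the event above has probability tending to one, uniformly on $\mathcal K^T$. □
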